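# Keeping Only the Clipped Steps: Optimal Distributed Nonconvex Optimization under Symmetric Unimodal Noise in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Local gradient clipping with periodic averaging (CELGC; Liu, Zhuang, Lei and Liao, 2022) finds an $\epsilon$-stationary point in $O(1/(N\epsilon^4))$ iterations and $O(1/\epsilon^3)$ communication rounds on $N$ machines. Its analysis assumes bounded, symmetric and unimodal noise, such as truncated Gaussian or truncated Student noise. We show that in fixed dimension neither bound is optimal for these examples. If the clipping threshold is set to the noise radius and every *unclipped* step is discarded, then $O(1/(N\epsilon^3))$ iterations and $O(1/\epsilon^2)$ rounds suffice. No sample is used twice.

We then determine the optimal iteration complexity for every radially symmetric unimodal noise law. In each fixed dimension $d\ge24$ it is $\Theta\big(\Delta L_0/(N\epsilon^2h(\epsilon))\big)$ for $N\le1/h(\epsilon)$, where $h(\epsilon)$ is the squared Hellinger distance between the noise and its shift by $\epsilon$. The lower bound holds for all randomized algorithms, and the constants do not depend on the law. Consequently the rate $\epsilon^{-4}$ is optimal exactly when the noise has finite Fisher information, and every exponent in $(2,4]$ occurs.

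## 1 Introduction

Gradient clipping is the usual remedy for exploding gradients in recurrent networks [18]. Its benefit can be explained by relaxed smoothness, a condition that lets the curvature grow with the gradient norm [21, 22]. Since large models are trained on many machines, one would like to clip without synchronizing at every step. Liu et al. [17] showed how to do so. In their algorithm CELGC, each machine clips its own stochastic gradient, and the weights are averaged every $I$ steps. They obtain linear speedup with a total of $O(\epsilon^{-4})$ samples.

This total appears final, because $\Omega(\epsilon^{-4})$ samples are necessary under bounded variance [3]. However, that lower bound uses specially designed noise and a dimension that grows with $1/\epsilon$. The analysis in [17] assumes much more: the noise is bounded, and its density decreases with the distance from the mean. This leads to the following question.

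**Under the noise assumption of CELGC, how many iterations are necessary, and which treatment of the local gradients attains that number?**

We answer this question for each noise law separately. The analysis of [17] draws its progress mainly from steps that are not clipped. For the example laws of that paper, it turns out to be optimal to discard those steps. A stochastic gradient longer than the noise radius is rare, but it always points into the correct half-space.

**Table 1.** Complexity of finding an $\epsilon$-stationary point with homogeneous data, for small $\epsilon$ and within each method's range of linear speedup. Here $L_\sigma=L_0+L_1\sigma$, and $\beta$ is defined in Assumption 2. Constants in the last two rows depend only on $d$.

| Result | Noise | Iterations | Rounds |
|---|---|---|---|
| CELGC [17] | bounded, symmetric, unimodal | $O\big(\frac{\Delta L_0\sigma^2}{N\epsilon^4}\big)$ | $O\big(\frac{\Delta L_0\sigma}{\epsilon^3}\big)$ |
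| EPISODE [8] | bounded | $O\big(\frac{\Delta L_0\sigma^2}{N\epsilon^4}\big)$ | $O\big(\frac{\Delta L_\sigma\sigma}{\epsilon^3}\big)$ |
| Theorem 1 | truncated Gaussian, truncated Student, uniform, etc. | $O\big(\frac{\sqrt d\,\Delta L_\sigma\sigma}{\beta^2N\epsilon^3}\big)$ | $O\big(\frac{\sqrt d\,\Delta L_\sigma}{\beta^2\epsilon^2}\big)$ |
| Theorem 2 ($d\ge3$) | any radial unimodal law | $O\big(\frac{\Delta L_0}{N\epsilon^2h(\epsilon)}\big)$ | $O\big(\frac{\Delta L_0}{\epsilon^2}\big)$ |
| Theorem 3 ($d\ge24$) | any radial unimodal law | $\Omega\big(\frac{\Delta L_0}{N\epsilon^2h(\epsilon)}\big)$ | not addressed |

Our contributions are as follows.

- For noise whose density jumps at the boundary of its support, we show that deleting the unclipped steps of CELGC saves a factor of order $1/\epsilon$ in both iterations and rounds. The machines still take local steps and only average their weights.
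- For an arbitrary radial unimodal law, we construct a weight, depending only on the norm of the local gradient, that attains the Hellinger rate in Table 1 with no logarithmic loss.
- We prove a matching lower bound for every such law and every randomized algorithm, even with unrestricted communication.

## 2 Related Work

**Clipping and Other Nonlinear Gradient Maps.** Clipping under relaxed smoothness was analyzed in [21, 22], and its bias was quantified in [14]. Liang and Luo [16] study dimension-free complexity in this function class. EPISODE [8] removes the symmetry assumption of [17] and allows heterogeneous data, with the same powers of $\epsilon$. It is known that symmetric noise keeps a clipped gradient aligned with the true gradient [4, 6, 17]. Choosing the gradient transformation to suit the noise density goes back at least to Polyak and Tsypkin [19], whose theory is asymptotic and concerns finite Fisher information. Variance reduction also reaches $\epsilon^{-3}$ [11], but it evaluates one sample at two points, which our model forbids.

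**Nonregular Location Estimation.** It is classical that a jump in a density allows its location to be estimated at rate $1/n$ [13], and that the Hellinger distance limits estimation [15]. The closest statistical result is due to Compton and Valiant [7]. They attain the two-point Hellinger rate, up to polylogarithmic factors, for known univariate unimodal laws. We need only a descent direction, and we obtain it without logarithms from one sum of reweighted samples.

**Lower Bounds for Stationary Points.** The rate $\epsilon^{-4}$ is optimal for general algorithms in high dimension [3], and Drori and Shamir [10] prove lower bounds of this order for SGD. Exact-gradient complexity in low dimension is studied in [5, 12, 20]. Our hard functions build on the hidden-path idea of [2, 5, 20], and summing over the places where the path can be cut follows Aaronson's adversary argument [1]. To obtain a bound for every noise law in fixed dimension, we hide the path at many nested scales.

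## 3 Preliminaries, Notations and Problem Setup

**Preliminaries and Notations.** The norm is Euclidean, and $B(x,r)$ is the closed ball. We write $\hat g=g/\|g\|$, with $\hat0=0$. The letters $c,C$, with or without subscripts, denote positive constants that depend at most on $d$.

**Definition 1.** A $C^2$ function $f$ is *$(L_0,L_1)$-smooth* if $\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|$ for all $x$.

**Problem Setup.** Each of $N$ machines makes one stochastic gradient query per iteration. After $T$ iterations the algorithm must output $x_{\rm out}$ with $\mathbb E\|\nabla f(x_{\rm out})\|\le\epsilon$. It has no other access to $f$.

**Assumption 1.**

1. The function $f:\mathbb R^d\to\mathbb R$ is $(L_0,L_1)$-smooth, with $L_0>0$.
2. The initial point satisfies $f(x_0)-\inf f\le\Delta$.
3. A query at $x$ returns $\nabla f(x)+\xi$. The noise $\xi$ is drawn afresh from a density $p(\|\xi\|)$, where $p$ is nonincreasing on $(0,\infty)$.

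**Assumption 2 (sharp edge).** For some $\sigma>0$ and $\beta\in(0,1]$, we have $p=0$ on $(\sigma,\infty)$ and $p\ge\beta/\operatorname{vol}B(0,\sigma)$ on $(0,\sigma)$.

**Remark.** Assumption 1(3) is the symmetry condition of [17], for a fixed law. We use Assumption 2 only where it is mentioned. It holds for the radially truncated Gaussian and Student laws, and for the uniform law with $\beta=1$.

**Definition 2.** Put $q=\sqrt p$. For $t>0$, let

$$h(t)=\frac12\int_{\mathbb R^d}\big(q(\|x\|)-q(\|x-te_1\|)\big)^2dx,\qquad J(t)=\int_{\mathbb R^d}\big(q(\|x\|)-q(\|x\|+t)\big)^2dx .$$

Thus $h(t)$ is the squared Hellinger distance between the noise and its shift by $t$. Its radial version $J$ is positive and nondecreasing. Lemma 6 shows that $h\le J\le Ch$.

## 4 Algorithm and Theoretical Analysis

### 4.1 Main Difficulty and the Algorithm Design

Near a stationary point, CELGC moves by an amount proportional to the noise, although the signal has size only $\epsilon$. Averaging this noise away takes about $\sigma^2/\epsilon^2$ samples for each useful step. To do better, the second moment of the update must shrink together with the signal.

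Under Assumption 2, the event $\|g\|>\sigma$ has probability of order $\|\nabla f\|/\sigma$ when the gradient is small. Algorithm 1 moves only on this event.

> **Algorithm 1 (CELGC with clipped steps only).** In round $r=0,\dots,R-1$:
>
> 1. Each machine sets $y\leftarrow x_r$.
> 2. Each machine repeats $I$ times: query $g$ at $y$, and set $y\leftarrow y-\gamma\,\mathbb I(\|g\|>\sigma)\,\hat g$.
> 3. The next point $x_{r+1}$ is the average of the $N$ local weights.

For a general law, the information may lie at any radius, and the informative radii depend on the unknown size of the gradient. For a scale $u>0$, define

$$\varphi_u(s)=\begin{cases}1,&s\le8u\ \text{ or }\ q(s)=0,\\ 1-q(s+u)/q(s),&\text{otherwise.}\end{cases}$$

We combine the scales into one weight with values in $[0,1]$:

$$\varphi^*(s)=\sup_{k=0,1,2,\dots}\ \frac{J(\epsilon)}{J(2^k\epsilon)}\,\varphi_{2^k\epsilon}(s).$$

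> **Algorithm 2 (local radial reweighting).** In round $r=0,\dots,R-1$:
>
> 1. Each machine queries $I$ gradients at $x_r$ and sums the vectors $\varphi^*(\|g\|)\hat g$.
> 2. The machines add their sums to obtain $U$.
> 3. They set $x_{r+1}=x_r-\gamma\hat U$.

### 4.2 Lemmas for Truncated and Reweighted Random Variables

Let $g=\mu+\xi$. For a measurable weight $\varphi:[0,\infty)\to[0,1]$, put

$$m(\mu)=\mathbb E\big[\varphi(\|g\|)\langle\hat g,\hat\mu\rangle\big],\qquad v(\mu)=\mathbb E\big[\varphi(\|g\|)^2\big].$$

The following lemmas use Assumption 1(3) and are proved in Appendix B.

**Lemma 1.** We have $\mathbb E[\varphi(\|g\|)\hat g]=m(\mu)\hat\mu$ with $m(\mu)\ge0$, and

$$v(\mu)\le v(0)+\sqrt{3d}\;m(\mu).$$

The first assertion is a version of [17, Lemma 1]. The second is the one that improves the rate. It bounds the additional variance caused by a nonzero gradient by the drift that this gradient creates.

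**Lemma 2.** Suppose Assumption 2 holds. Let $\varphi(s)=\mathbb I(s>\sigma)$ and $\lambda(t)=\min(1,t/\sigma)$. Then

$$\tfrac\beta4\lambda(\|\mu\|)\le m(\mu)\le\lambda(\|\mu\|),\qquad \Pr(\|g\|>\sigma)\le\sqrt{3d}\,\lambda(\|\mu\|).$$

**Lemma 3.** Let $d\ge3$ and $\varphi=\varphi^*$. Then $v(0)\le292J(\epsilon)$, and $m(\mu)\ge cJ(\epsilon)$ whenever $\|\mu\|\ge2\epsilon$.

### 4.3 Main Results

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Put $L_\sigma=L_0+L_1\sigma$ and $\theta=\beta/(768\sqrt{3d})$. Run Algorithm 1 with

$$1\le I\le\frac{\sigma}{N\epsilon},\qquad\gamma=\frac{\theta N\epsilon}{L_\sigma},\qquad T=RI\ge\frac{48\,\Delta L_\sigma\sigma}{\beta\theta N\epsilon^3}.$$

Then $\frac1R\sum_{r<R}\mathbb E\|\nabla f(x_r)\|\le2\epsilon$. The conclusion also holds if $p$ depends on the query point, provided $\sigma$ and $\beta$ do not.

**Remark.** The synchronization interval has the same order as in [17]. For $N\le\sigma/\epsilon$, the choice $I=\lfloor\sigma/(N\epsilon)\rfloor$ gives the number of rounds in Table 1.

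**Theorem 2.** Suppose Assumption 1 holds and $d\ge3$. Put $L_\epsilon=L_0+L_1\epsilon$. Run Algorithm 2 with

$$NI\ge\frac{C}{h(\epsilon)},\qquad\gamma=\frac{\epsilon}{4L_\epsilon},\qquad R\ge\frac{16\Delta L_\epsilon}{\epsilon^2}.$$

Then $\frac1R\sum_{r<R}\mathbb E\|\nabla f(x_r)\|\le14\epsilon$.

**Remark.** Under Assumption 2 with $\epsilon\le\sigma$, neither the law nor its exact radius is needed. Let $k=192d$, and let $U$ be the sum of the directions of the $k$ longest gradients of the round. Appendix D proves the same conclusion for this variant when $NI\ge8(k+1)\sigma/(\beta\epsilon)$. An upper bound on $\sigma/\beta$ is therefore enough.

**Theorem 3.** Let $d\ge24$ and $\epsilon^2\le c\Delta L_0$. Fix any noise law satisfying Assumption 1(3). Suppose a randomized algorithm, which may know this law and communicate freely, guarantees $\mathbb E\|\nabla f(x_{\rm out})\|\le\epsilon$ for every $C^\infty$ function with $\|\nabla^2f\|\le L_0$ and $f(x_0)-\inf f\le\Delta$. Then

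$$NT\ge c\,\frac{\Delta L_0}{\epsilon^2h(\epsilon)}.$$

**Corollary 1.** Let $d\ge24$, $\epsilon^2\le c\Delta L_0$, $L_1\epsilon\le L_0$ and $N\le1/h(\epsilon)$. For each noise law, the optimal iteration complexity under Assumption 1 is

$$\Theta\left(\frac{\Delta L_0}{N\epsilon^2h(\epsilon)}\right).$$

It is attained with $O(\Delta L_0/\epsilon^2)$ communication rounds. All constants depend only on $d$.

*Proof.* Apply Theorem 2 at accuracy $\epsilon/14$, with the smallest admissible $I$ and $R$, and output a uniformly random $x_r$. Lemma 6 gives $h(\epsilon/14)\ge h(\epsilon)/196$. Theorem 3 supplies the lower bound. ∎

### 4.4 Sketch of the Proof of Theorem 3

The upper bounds follow from Lemmas 1–3 by descent arguments, given in Appendices C and D. Here we outline the lower bound. Its full proof is in Appendix E.

The hard function is an ascending plane with a descending trench cut into it. Small gradients occur only at the end of the trench. Smoothness forces a deep trench to be wide, and in fixed dimension a wide trench could be followed with very long steps.

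To prevent this, the trench repeatedly opens into a flat room. The exit of a room is small and randomly placed, and it is reached by a smaller trench of the same kind. The resulting family has the following properties.

**Lemma 4.** Let $d\ge24$. There are constants $c_0,C_0$ such that, for every $\tau\ge C_0$, there exist a random smooth function $f$ on $\mathbb R^d$, a random set $S$, and $\sigma$-fields $\mathcal F_1,\dots,\mathcal F_n$ with $n\ge c_0\tau$, satisfying:

- **(a)** $\|\nabla^2f\|\le C_0$, $f(0)-\inf f\le4\tau$, and $\|\nabla f\|\ge c_0$ outside $S$.
- **(b)** $\Pr(x\in S\mid\mathcal F_j)\le1/100$ for every $x$ and $j$.
- **(c)** There are $\mathcal F_j$-measurable vector fields $V_j$ and deterministic functions $\omega_j\ge0$ such that, for every $x$,

$$\mathbb E\big[\lceil\|\nabla f(x)-V_j(x)\|\rceil^2\mid\mathcal F_j\big]\le\omega_j(x),\qquad\sum_{j=1}^n\omega_j(x)\le C_0 .$$

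**Combining the pieces.** The field $V_j$ contains no information about the trench beyond its $j$-th piece. By (b), a successful algorithm must distinguish $\nabla f$ from $V_j$. After rescaling, this requires queries of total $\omega_j$-weight $\Omega(1/h(\epsilon))$. There are $\Omega(\Delta L_0/\epsilon^2)$ values of $j$, and by (c) one query contributes only a constant to all their weights together.

## 5 Examples

We evaluate Corollary 1 as $\epsilon\to0$, with the law, $d\ge24$, $\Delta$, $L_0$ and $L_1$ fixed. Write $\delta(s)=q(s)-q(s+t)$.

| Noise density on $s<\sigma$ | Order of $h(t)$ | Optimal $NT$ |
|---|---|---|
| $\propto s^{\alpha-d}$, $0<\alpha<1$ | $t^\alpha$ | $\Theta(\epsilon^{-2-\alpha})$ |
| truncated Gaussian, truncated Student, uniform | $t$ | $\Theta(\epsilon^{-3})$ |
| $\propto(\sigma-s)^\alpha$, $0<\alpha<1$ | $t^{1+\alpha}$ | $\Theta(\epsilon^{-3-\alpha})$ |
| $\propto\sigma-s$ | $t^2\log(1/t)$ | $\Theta(\epsilon^{-4}/\log(1/\epsilon))$ |
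| $\propto(\sigma-s)^\alpha$, $\alpha>1$ | $t^2$ | $\Theta(\epsilon^{-4})$ |

Each row follows by estimating $J(t)\propto\int\delta(s)^2s^{d-1}ds$.

- In the first two rows, the shell $\sigma-t<s<\sigma$ contributes $\Theta(t)$. Inside this shell, $\delta(s)\asymp q(s)\min(1,t/s)$ in the first row, and $\delta(s)=O(t)$ in the second.
- In the other rows, $\delta(s)\asymp(\sigma-s)^{\alpha/2}\min(1,t/(\sigma-s))$.

For an arbitrary law, Plancherel's theorem and Fatou's lemma give

$$\lim_{t\to0}\frac{2h(t)}{t^2}=\big\|\partial_1\sqrt p\big\|_{L^2(\mathbb R^d)}^2\in(0,\infty].$$

Hence the rate $\epsilon^{-4}$ of [17] is optimal for a given law exactly when $\sqrt p\in H^1(\mathbb R^d)$, that is, when its Fisher information is finite. For every other law, $o(\epsilon^{-4})$ samples suffice.

## 6 Conclusion

In fixed dimension, the cost of finding a stationary point under radial unimodal noise is governed by a Hellinger distance rather than by the variance. For truncated Gaussian and Student noise, CELGC attains the optimal order $\epsilon^{-3}$ once its threshold is the noise radius and its unclipped steps are removed.

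These results concern high accuracy. Theorem 1 improves on [17] only when $\epsilon$ is small compared with $\beta^2\sigma L_0/(\sqrt d\,L_\sigma)$, and $\beta$ is tiny if the truncation lies far in the tail. Theorem 2 uses knowledge of the law, and our proof gives a constant exponential in $d$. We do not settle the lower bound for $d<24$ or the least number of rounds compatible with linear speedup.

# Appendix

## A Useful Lemmas

**Lemma 5 ([21]; see also [17, Appendix A]).** Let $f$ be $(L_0,L_1)$-smooth, let $L_1\|y-x\|\le1$, and put $L=L_0+L_1\|\nabla f(x)\|$. Then

$$\|\nabla f(y)-\nabla f(x)\|\le2L\|y-x\|,\qquad f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+L\|y-x\|^2 .$$

Below, $\kappa\in(0,\frac12]$ denotes the fraction of the unit sphere on which the first coordinate is at least $1/2$.

**Lemma 6.**

1. We have $h(t)\le J(t)\le(8/\kappa)h(t)$, and $h(kt)\le k^2h(t)$ for integers $k\ge1$. In particular, $h(t)\le C\lceil t/\epsilon\rceil^2h(\epsilon)$.
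2. If $d\ge3$, then $\Pr(\|\xi\|\le8u)\le72J(u)$.

*Proof.* (1) The triangle inequality in $L^2$ gives $h(kt)\le k^2h(t)$.

The map $x\mapsto te_1-x$ shows that $h(t)$ is the integral of $(q(\|x\|)-q(\|x-te_1\|))^2$ over the half-space $\|x\|\le\|x-te_1\|$. On this half-space,

$$q(\|x\|)\ge q(\|x-te_1\|)\ge q(\|x\|+t).$$

Hence $h\le J$.

On the cone $x_1\ge\|x\|/2$ we have $\|x+2te_1\|\ge\|x\|+t$. Therefore $\kappa J(t)\le2h(2t)\le8h(t)$. Finally, with $k=\lceil t/\epsilon\rceil$, we get $h(t)\le k^2h(t/k)\le k^2J(\epsilon)\le Ck^2h(\epsilon)$.

(2) Put $\delta(s)=q(s)-q(s+u)$. Since $q$ vanishes at infinity, $q(s)=\sum_{k\ge0}\delta(s+ku)$. By Cauchy–Schwarz,

$$q(s)^2s^{d-1}\le\sum_{k\ge0}\Big(\frac{s}{s+ku}\Big)^{d-1}\cdot\sum_{k\ge0}\delta(s+ku)^2(s+ku)^{d-1}.$$

For $s\le8u$, the first sum is at most $\sum_{k\ge0}(8/(8+k))^2\le9$. Now integrate over $s\in(0,8u]$. The translates of this interval by multiples of $u$ cover each point at most eight times, which gives the claim. ∎

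The next lemma is a standard stopping argument.

**Lemma 7.** Run a deterministic algorithm with a bounded number of queries against two oracles, giving transcript laws $\mathbb P$ and $\mathbb Q$. Let $h_i$ be the squared Hellinger distance between the two answer laws at the $i$-th query. For every event $\mathcal E$ and $\alpha\in(0,1)$,

$$\mathbb P(\mathcal E)\le\mathbb Q(\mathcal E)+\frac1\alpha\,\mathbb E_{\mathbb Q}\sum_ih_i+\sqrt{2\alpha}.$$

*Proof.* Stop before the first query that would make $\sum_ih_i$ exceed $\alpha$. We claim that the stopped transcripts have Hellinger affinity at least $1-\alpha$.

Use induction on the number of queries. The first answer has affinity $1-h_1$, and every continuation has affinity at least $1-(\alpha-h_1)$. The product is at least $1-\alpha$.

The stopped laws are thus within $\sqrt{2\alpha}$ in total variation. The event "the run is stopped, or $\mathcal E$ occurs" is determined by the stopped transcript. By Markov's inequality, its $\mathbb Q$-probability is at most $\mathbb Q(\mathcal E)+\alpha^{-1}\mathbb E_{\mathbb Q}\sum_ih_i$. ∎

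## B Proofs of Lemmas 1–3

The case $\mu=0$ of Lemmas 1 and 2 is immediate. Otherwise we rotate so that $\mu=te_1$ with $t>0$.

### B.1 Proof of Lemma 1

Symmetry about the first axis makes the mean parallel to $e_1$. A nonincreasing radial density is a mixture of uniform densities on centered balls. The remaining claims are linear in the density, so we may assume that $\xi$ is uniform on $B(0,r)$.

Write $g=s\vartheta$ in polar coordinates, and fix $s$. The set $\mathcal C=\{\vartheta:\|s\vartheta-\mu\|\le r\}$ is a spherical cap centered at $e_1$, possibly empty or full. Use normalized surface measure. Up to a common positive factor, radius $s$ contributes

$$\varphi(s)\int_{\mathcal C}\vartheta_1\,d\vartheta,\qquad\varphi(s)^2|\mathcal C|,\qquad\varphi(s)^2\,\mathbb I(s\le r)$$

to $m(\mu)$, $v(\mu)$ and $v(0)$, respectively. The first quantity is nonnegative. If $s\le r$, the second is at most the third.

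If $s>r$, the cap lies in the hemisphere $\vartheta_1>0$. The average of $\vartheta_1$ over the cap is then at least its average over the hemisphere. By Hölder's inequality, the latter is

$$\mathbb E|\vartheta_1|\ge\frac{(\mathbb E\vartheta_1^2)^{3/2}}{(\mathbb E\vartheta_1^4)^{1/2}}=\frac{d^{-3/2}}{\sqrt{3/(d(d+2))}}\ge\frac1{\sqrt{3d}}.$$

Since $\varphi^2\le\varphi$, the second quantity is at most $\sqrt{3d}$ times the first. Integrating over $s$ completes the proof. ∎

### B.2 Proof of Lemma 2

If $\|g\|>\sigma\ge\|g-\mu\|$, then $g_1>0$. Lemma 1 with weight $(s/\sigma)\mathbb I(s\le\sigma)$ gives $\mathbb E[g_1\mathbb I(\|g\|\le\sigma)]\ge0$. Hence

$$m(\mu)\le\sigma^{-1}\,\mathbb E[g_1\mathbb I(\|g\|>\sigma)]\le t/\sigma .$$

Also $m(\mu)\le1$. Since $v(0)=0$, Lemma 1 now gives the bound on $\Pr(\|g\|>\sigma)=v(\mu)$.

For the lower bound, put $B=B(0,\sigma)$. The lens $B\cap(B+\mu)$ is symmetric about $\mu/2$, so

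$$\int_{(B+\mu)\setminus B}g_1\,dg=t\operatorname{vol}B-\frac t2\operatorname{vol}\big(B\cap(B+\mu)\big)\ge\frac t2\operatorname{vol}B .$$

On this region, $g_1>0$, $\|g\|\le\sigma+t$, and the density is at least $\beta/\operatorname{vol}B$. Therefore $m(\mu)\ge\frac{\beta t}{2(\sigma+t)}\ge\frac\beta4\lambda(t)$. ∎

### B.3 Proof of Lemma 3

**Second moment.** Lemma 6(2) gives $\mathbb E\varphi_u(\|\xi\|)^2\le73J(u)$. Moreover, $\varphi_u$ is pointwise nondecreasing in $u$.

For $j\ge0$, group together the scales $u=2^k\epsilon$ with $J(u)/J(\epsilon)\in[2^j,2^{j+1})$. By monotone convergence, the supremum of $\varphi_u(\|\xi\|)^2$ over this group has mean at most $73\cdot2^{j+1}J(\epsilon)$. Thus

$$v(0)\le\sum_{j\ge0}4^{-j}\cdot73\cdot2^{j+1}J(\epsilon)=292J(\epsilon).$$

**Mean.** For any weight $\varphi$, pairing $g$ with $-g$ gives

$$m(\mu)=\int_{g_1>0}\varphi(\|g\|)\,\frac{g_1}{\|g\|}\,\big[p(\|g-\mu\|)-p(\|g+\mu\|)\big]\,dg.\tag{1}$$

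The integrand is nonnegative. Choose $u=2^k\epsilon$ with $2u\le t\le4u$, and put $\delta(s)=q(s)-q(s+u)$. We bound (1) for $\varphi=\varphi_u$ in two ways.

First restrict to $s=\|g\|\ge t$ and $g_1\ge s/2$. Here $\|g-\mu\|\le s$ and $\|g+\mu\|\ge s+u$, so the bracket is at least $q(s)\delta(s)$. Since $\varphi_u(s)q(s)\ge\delta(s)$,

$$m(\mu)\ge\frac\kappa2\int_{\|x\|\ge t}\delta(\|x\|)^2dx .$$

Next restrict to $g=\mu+x$ with $x_1\ge0$ and $\|x\|<t$. Here $\|g\|\le2t\le8u$, so the weight equals one. Also $g_1/\|g\|\ge1/2$ and $\|g+\mu\|\ge2t\ge\|x\|+u$. The bracket is therefore at least $\delta(\|x\|)^2$, and

$$m(\mu)\ge\frac14\int_{\|x\|<t}\delta(\|x\|)^2dx .$$

Averaging the two bounds gives $m(\mu)\ge\kappa J(u)/4$ for the weight $\varphi_u$. Since $\varphi^*\ge(J(\epsilon)/J(u))\varphi_u$, equation (1) gives $m(\mu)\ge\kappa J(\epsilon)/4$ for $\varphi^*$. ∎

## C Proof of Theorem 1

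The parameter choices imply $\epsilon\le\sigma$ and $L_\sigma\gamma I\le\theta\sigma$. In particular $L_1\gamma I\le1$, so Lemma 5 applies throughout a round.

Condition on the starting point $x$ of a round, and write

$$\mu=\nabla f(x),\qquad G=\|\mu\|,\qquad\bar\sigma=\max(\sigma,G),\qquad\lambda=\lambda(G)=G/\bar\sigma .$$

Then $L_0+L_1G\le L_\sigma\bar\sigma/\sigma$. Let $y_0=x,\dots,y_I$ be the iterates of one machine. Put $\mu_k=\nabla f(y_k)$ and $\zeta_k=2L_\sigma\|y_k-x\|/\sigma\le2\theta$. Lemma 5 gives

$$\|\mu_k-\mu\|\le\bar\sigma\zeta_k,\qquad\lambda(\|\mu_k\|)\le\lambda+\zeta_k.\tag{2}$$

For the second inequality, note that either $\lambda=1$ or $\bar\sigma=\sigma$.

**Number of moves.** Let $\nu$ be the expected number of nonzero steps of this machine in the round. Then $\mathbb E\zeta_k\le2L_\sigma\gamma\nu/\sigma\le2\theta\nu/I$. Lemma 2 and (2) give $\nu\le\sqrt{3d}\,(I\lambda+2\theta\nu)$. Hence

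$$\nu\le2\sqrt{3d}\,I\lambda,\qquad\mathbb E\zeta_k\le\beta\lambda/192.\tag{3}$$

**First-order term.** By Lemmas 1 and 2, the conditional mean of step $k$ is $-\gamma\pi_k\mu_k$, where $\pi_k\max(\sigma,\|\mu_k\|)\in[\beta/4,1]$. By (2), this maximum lies in $[\bar\sigma/2,3\bar\sigma/2]$. Thus $\beta/(6\bar\sigma)\le\pi_k\le2/\bar\sigma$, and

$$\mathbb E\langle\mu,\pi_k\mu_k\rangle\ge\frac{\beta G\lambda}{6}-2G\,\mathbb E\zeta_k\ge\frac{\beta G\lambda}{12}.\tag{4}$$

**Second-order term.** We have $\|\pi_k\mu_k\|\le\lambda+\zeta_k$, so (3) gives $\|\mathbb E(y_I-x)\|\le2\gamma I\lambda$.

Let $D=\max_k(\mathbb E\|y_k-x\|^2)^{1/2}$. Split the displacement into its conditional means and a martingale. The martingale has second moment at most $\gamma^2\nu$. Therefore

$$D\le\gamma I(\lambda+2L_\sigma D/\sigma)+\gamma\sqrt\nu,$$

which gives $D\le2\gamma(I\lambda+\sqrt\nu)$. The machines are conditionally independent and identically distributed. Their average $x^+$ thus satisfies

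$$\mathbb E\|x^+-x\|^2\le4\gamma^2I^2\lambda^2+\frac{D^2}{N}\le12\gamma^2I^2\lambda^2+\frac{16\sqrt{3d}\,\gamma^2I\lambda}{N}.\tag{5}$$

**Descent.** Insert (4) and (5) into Lemma 5, and use $\bar\sigma\lambda=G$:

$$\begin{aligned}\mathbb Ef(x^+)-f(x)&\le-\gamma IG\Big[\frac{\beta\lambda}{12}-12\theta\lambda-16\sqrt{3d}\,\theta\,\frac\epsilon\sigma\Big]\\&\le-\frac{\beta\gamma I}{48}\,G\Big(2\lambda-\frac\epsilon\sigma\Big)\le-\frac{\beta\gamma I\epsilon}{48\sigma}\,(G-\epsilon).\end{aligned}$$

For $G\ge\epsilon$, the last step uses $\lambda\ge\epsilon/\sigma$. For $G<\epsilon$, it is the inequality $2G^2-2G\epsilon+\epsilon^2\ge0$. Summing over rounds gives

$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(x_r)\|\le\epsilon+\frac{48\sigma\Delta}{\beta\gamma\epsilon T}\le2\epsilon .$$

We applied Lemmas 1 and 2 only conditionally on the query point, so the law may depend on that point. ∎

## D Proof of Theorem 2

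We use the usual analysis of a normalized step, as in [9]. Condition on $x_r$, and put $\mu=\nabla f(x_r)$, $G=\|\mu\|$ and $M=NI$. Every vector $w$ and unit vector $e$ satisfy $\|\hat w-e\|\le2\|w-e\|$.

Suppose $G\ge2\epsilon$. By Lemmas 1 and 3, and since $J\ge h$,

$$\mathbb E\Big\|\frac{U}{M\,m(\mu)}-\hat\mu\Big\|^2\le\frac{292J(\epsilon)+\sqrt{3d}\,m(\mu)}{M\,m(\mu)^2}\le\frac{C'}{MJ(\epsilon)}\le\frac1{16},$$

provided the constant in the theorem is large enough. Hence

$$\mathbb E\langle\hat\mu,\hat U\rangle\ge1/2\qquad\text{whenever }G\ge2\epsilon.\tag{6}$$

Since $L_0\gamma\le\epsilon/4$ and $L_1\gamma\le1/4$, Lemma 5 gives

$$f(x_{r+1})-f(x_r)\le-\gamma\langle\mu,\hat U\rangle+\gamma(\epsilon+G)/4 .$$

Use (6) when $G\ge2\epsilon$, and $|\langle\mu,\hat U\rangle|\le G$ otherwise. In both cases,

$$\mathbb Ef(x_{r+1})-f(x_r)\le-\frac\gamma4(G-13\epsilon).$$

The average expected gradient norm is therefore at most $13\epsilon+4\Delta/(\gamma R)\le14\epsilon$. ∎

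**The variant using the longest gradients.** It suffices to verify (6). If $G\ge2\epsilon$, Lemma 2 gives $\Pr(\|g\|>\sigma)\ge m(\mu)\ge\beta\epsilon/(4\sigma)$. The expected number of such samples is at least $2(k+1)$. By Chebyshev's inequality, the $(k+1)$-st largest norm exceeds $\sigma$ with probability at least $1-2/(k+1)\ge0.95$.

Condition on this norm being $s>\sigma$. In random order, the $k$ longest samples are independent copies of $g$ conditioned on $\|g\|>s$. Lemma 1 with weight $\mathbb I(\cdot>s)$ shows that their directions have mean $\alpha\hat\mu$ with $\alpha\ge1/\sqrt{3d}$. The conditional mean of $\langle\hat\mu,\hat U\rangle$ is thus at least $1-2\sqrt{3d/k}=3/4$. Unconditionally it is at least $0.95\cdot\frac34-0.05>\frac12$. ∎

## E Proof of Theorem 3

### E.1 Construction of the Hard Functions

Write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix a smooth function $\psi$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has $\psi'<0$ on $(1,2)$. Put

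$$\psi_{\mathbf c,r}(y)=\psi(\|y-\mathbf c\|/r),\qquad\chi(s)=1-\psi(3s).$$

Thus $\chi$ rises from $0$ to $1$ on $[1/3,2/3]$.

**Scales.** For large $\tau$, choose $K\ge1$ and $b_0\in[100,100^{5/4})$ so that the sequence $b_{k+1}=b_k^{5/4}$ has $b_K^{20}=\tau$. Define

$$\tau_k=b_k^{20},\qquad\rho_k=b_k^{15},\qquad w_k=b_k^{10},\qquad n_0=0,\qquad n_k=\lfloor b_k^4\rfloor\quad(k\ge1).$$

Then $\tau_{k-1}=b_k^{16}$, $\tau_{k+1}=b_k^{25}$, $\rho_{k-1}=b_k^{12}$, $w_{k+1}=b_k^{12.5}$, and $\sum_k1/b_k<1/6$.

**Phases.** We build a depth function

$$P(z,y)=Q(z,y)+a(z)\,\psi_{\mathbf c(z),r(z)}(y)$$

in order of increasing $z$. The last term is the *live bump*. The function $Q$ is a sum of frozen bumps, called *rooms*.

A phase of level $k$ occupies an interval $[z_0,z_0+\rho_k]$, during which $a'=2$. With $\chi=\chi((z-z_0)/\rho_k)$, there are two kinds of phase.

- A *move* to $(\mathbf c',r')$ changes the live center and radius from $(\mathbf c,r)$ along $(1-\chi)(\mathbf c,r)+\chi(\mathbf c',r')$.
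- A *fade* changes a room $A\psi_{\mathbf o,\rho_k}$ along $A[(1-\chi)\psi_{\mathbf o,\rho_k}+\chi\psi_{\mathbf e,w_{k+1}}]$. We call the first summand its *wide part*. Before the fade, the wide part is the whole room.

Everything else stays fixed during a phase.

**The procedure Visit($k$).** On entry, the live bump has some center $\mathbf o$, radius $\rho_k$, and amplitude $a\in[\rho_k,3\tau_{k+1}]$. All phases below have level $k$.

1. Freeze the amplitude $A=a-\rho_k$ as a room $A\psi_{\mathbf o,\rho_k}$. The live bump keeps amplitude $\rho_k$.
2. Move to $(\mathbf o,w_k)$.
3. Repeat $n_k$ times: draw $\mathbf o'$ uniformly from $B(\mathbf o,\rho_k/4)$, move to $(\mathbf o',w_k)$, move to $(\mathbf o',\rho_{k-1})$, and call Visit($k-1$).
4. Draw an *exit* $\mathbf e$ uniformly from $B(\mathbf o,\rho_k/4)$. Move to $(\mathbf e,w_k)$, fade the room to $A\psi_{\mathbf e,w_{k+1}}$, and move to $(\mathbf e,w_{k+1})$. The room and the live bump now have the same shape, and we merge them.

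Each draw uses a new independent uniform vector of the unit ball, which we call an *offset*. The amplitudes, the radii and the $z$-intervals of the phases are deterministic.

**The function.** Start at $z=0$ with $Q=0$, center $0$, radius $\rho_K$ and amplitude $6\rho_K$. Run Visit($K$), which ends at $z=Z$ with exit $\mathbf e^*$.

Outside $[0,Z]$, keep $Q=0$ and keep the center and radius fixed. Continue with $a'=2$ on $[-2\rho_K,0]$. Let $a'$ pass smoothly and monotonically between $2$ and $0$ on $[-2\rho_K-1,-2\rho_K]$ and on $[Z,Z+1]$, and let it vanish beyond these intervals. With $\Gamma(s)=\int_{-\infty}^s\chi$, define

$$f(z,y)=z-P(z,y)+\Gamma\big(\sqrt{1+\|y\|^2}-2z-3\rho_K\big),\qquad S=[Z,Z+1]\times B(\mathbf e^*,2w_{K+1}).$$

Freezing and merging only regroup terms, and all shapes are constant near the ends of a phase. Hence $f$ is $C^\infty$.

**Four properties.** The length $D_k$ of Visit($k$) satisfies $D_0=4\rho_0$ and $D_k=4\rho_k+n_k(2\rho_k+D_{k-1})$. Thus $D_0/\tau_0\le6/b_0$ and $D_k/\tau_k\le D_{k-1}/\tau_{k-1}+6/b_k$, so $D_k\le\tau_k$.

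- **(P1)** Always $r\le a\le3r^2$. Indeed, in a phase of level $k$ we have $w_k\le r\le\rho_k\le a\le\rho_k+2D_k\le3\tau_k=3w_k^2$. This also verifies the entry condition of each recursive call. Outside $[0,Z]$, the same bounds on $r$ and $\rho_K\le a\le3\tau_K$ hold with $k=K$.
- **(P2)** During Visit($k$), the live center stays in $B(\mathbf o,\rho_k/2)$. The live bump and all rooms created in the call are supported in $B(\mathbf o,2\rho_k)$. Both facts follow by induction, since $\rho_{k-1}$ and $w_{k+1}$ are below $\rho_k/8$.
- **(P3)** The first derivatives of $\mathbf c$ and $r$ are bounded by $C$, and their second derivatives by $C/r$. This holds because a move of length $\rho_k\ge r$ changes them by at most $\rho_k$.
- **(P4)** Everywhere $\partial_zQ\le0$ and $\langle\nabla_yQ,y-\mathbf c\rangle\le0$. On $B(\mathbf c,2r)$ we have $\partial_zQ=0$.

To check (P4), note that $Q$ varies only in a fade. There $B(\mathbf e,2w_{k+1})\subset B(\mathbf o,\rho_k)$, so the narrow bump is at most the wide one. Both equal one on the live support $B(\mathbf e,2w_k)$.

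For the radial inequality, every bump $\psi_{\mathbf o,\rho}$ in $Q$ has $\|\mathbf c-\mathbf o\|\le\rho$. Its gradient is a nonpositive multiple of $y-\mathbf o$ and vanishes unless $\|y-\mathbf o\|\ge\rho$. In that case $\langle y-\mathbf o,y-\mathbf c\rangle\ge0$.

### E.2 Proof of Lemma 4

**Hessian and initial gap.** By (P1) and (P3), the live bump has Hessian at most $C$ and gradient at most $C\sqrt a$.

A room of level $k$ has amplitude at most $3\tau_{k+1}=3w_{k+1}^2$, and its gradient is at most $C\sqrt{\tau_{k+1}}$. Before its fade, its Hessian is at most $C\tau_{k+1}/\rho_k^2=Cb_k^{-5}$. During and after the fade, its Hessian is at most $C$. At any $z$ there is at most one room of each level, and at most one room has begun to fade. The $\Gamma$-term also has bounded Hessian. Hence $\|\nabla^2f\|\le C$.

The total amplitude is at most $3\tau$. Since $\Gamma(s)\ge(s-1)_+$,

$$f\ge z+(-2z-3\rho_K)_+-3\tau\ge-4\tau .$$

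Also $f(0)\le0$, so the initial gap is at most $4\tau$.

**No small gradients outside $S$.** Let $\chi_*\in[0,1]$ be the value of $\Gamma'$ at the point considered. If $z\ge0$ and $\chi_*>0$, then $\|y\|>2\rho_K$, which lies outside the support of $P$ by (P2). If $z\le-2\rho_K$, then $\chi_*=1$. We consider three cases.

*Case 1: $\|y-\mathbf c\|\ge2r$.* By (P4), $\partial_zf\ge1-2\chi_*$. This is at least $1/2$ when $\chi_*\le1/4$. Otherwise $\|y\|\ge2\rho_K$ and $\nabla_yP=0$, so $\|\nabla_yf\|\ge\chi_*/\sqrt2$.

In the other two cases, a point outside $S$ has $z\notin[Z,Z+1]$. Moreover, $\chi_*>0$ is possible only if $z<0$, where $\mathbf c=0$.

*Case 2: $\|y-\mathbf c\|\le r$.* Here $\partial_zf=1-a'-2\chi_*$. For $z<Z$, either $a'=2$ or $\chi_*=1$, so $\partial_zf\le-1$. For $z>Z+1$, we have $\partial_zf=1$.

*Case 3: $r<\|y-\mathbf c\|<2r$.* Evaluate $\psi$ and $\psi'$ at $\|y-\mathbf c\|/r$, and put $s=(a/r)|\psi'|\ge|\psi'|$. Taking the derivative in the direction $y-\mathbf c$, and using (P3) and (P4), we get

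$$\|\nabla_yf\|\ge s+\chi_*/\sqrt2,\qquad|\partial_zf-(1-a'\psi)|\le Cs+2\chi_* .$$

Suppose $s+\chi_*$ is below a sufficiently small constant. Then $z>-2\rho_K$, so $a'\in\{0,2\}$. Also $\psi\notin[1/4,3/4]$, because $|\psi'|$ is bounded below on that range. Hence $|1-a'\psi|\ge1/2$ and $|\partial_zf|\ge1/4$.

This proves (a).

**The $\sigma$-fields.** Call each invocation of Visit($0$) a *leaf*. Their number is

$$n=\prod_{k=1}^Kn_k\ge\frac{\tau}{\tau_0}\prod_{k=1}^K(1-b_k^{-4})\ge c\tau .$$

A call of level $k$ contains at most $\tau_k$ leaves. Let leaf $j$ begin at $z_j$, and let $\mathcal F_j$ be generated by the offsets drawn before it begins.

The exit $\mathbf e^*$ is uniform on $B(0,\rho_K/4)$ and independent of $\mathcal F_j$. Therefore

$$\Pr(x\in S\mid\mathcal F_j)\le(8w_{K+1}/\rho_K)^{d-1}\le1/100,$$

which proves (b).

**The reference fields.** For $z\le z_j$, put $V_j=\nabla f$ and $\omega_j=0$.

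For $z>z_j$, let $k$ be the lowest level at which the call containing leaf $j$ has not ended by $z$. If $z\ge Z$, take $k=K$. Define $V_j$ as the gradient of the expression for $f$ in which $P$ retains only the rooms of levels above $k$ and the wide part, if any, of the room of level $k$. Their centers were drawn before $z_j$, so $V_j$ is $\mathcal F_j$-measurable.

The omitted terms are the live bump and parts of rooms of levels at most $k$. The gradient bounds above give

$$\lceil\|\nabla f-V_j\|\rceil^2\le C\tau_{k+1}.$$

For $k=0$, set $\omega_j=C\tau_1$, which is bounded by a constant.

For $k\ge1$, the subcall containing leaf $j$ has ended, and one of three situations holds. In each we bound the conditional probability that the fixed point $y$ lies in the support of an omitted term.

1. *The coordinate $z$ lies in a later subcall, or in the widening move just before one.* By (P2), the omitted terms are supported in $B(\mathbf o',2\rho_{k-1})$, where $\mathbf o'$ is drawn after $z_j$. The probability is at most $(8\rho_{k-1}/\rho_k)^{d-1}$.
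2. *The coordinate $z$ lies in a move from the exit of a subcall to a newly drawn point.* Only the live bump, of radius $w_k$, is omitted. Its center is a convex combination of the two endpoints, whose own offsets are both drawn after $z_j$. Choose the endpoint with coefficient at least $1/2$, and condition on all offsets except its own. The center is then uniform on a ball of radius at least $\rho_{k-1}/8$. The probability is at most $(16w_k/\rho_{k-1})^{d-1}$.
3. *The coordinate $z$ lies in the fade, in the last move, or beyond $Z$.* The omitted terms are supported in $B(\mathbf e,2w_{k+1})$, where $\mathbf e$ is drawn after $z_j$. The probability is at most $(8w_{k+1}/\rho_k)^{d-1}$.

Each bound is at most $(16/b_k^2)^{23}$. We may therefore set $\omega_j=Cb_k^{25-46}=Cb_k^{-21}$.

For fixed $z$, all leaves giving the same $k$ belong to a single call of level $k$. Hence

$$\sum_j\omega_j\le C\tau_1+C\sum_{k\ge1}b_k^{20}\,b_k^{-21}\le C_0 .$$

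This proves (c). ∎

### E.3 Main Proof of Theorem 3

Translate so that $x_0=0$. Put

$$\Lambda=\frac{3\epsilon}{c_0},\qquad\ell=\frac{C_0\Lambda}{L_0},\qquad\tau=\frac{\Delta}{4\Lambda\ell}.$$

Then $\tau$ is a constant multiple of $\Delta L_0/\epsilon^2$, and the hypothesis on $\epsilon$ ensures $\tau\ge C_0$.

Take $f$ from Lemma 4, and set $\tilde f(x)=\Lambda\ell f(x/\ell)$. This function has Hessian at most $L_0$, initial gap at most $\Delta$, and gradient norm at least $3\epsilon$ outside $\ell S$. By Markov's inequality, the algorithm $\mathcal A$ outputs a point of $\ell S$ with probability at least $1/2$.

List the queries of all machines in order of time as $\ell x_1,\dots,\ell x_{NT}$. Fix $j$, and consider the reference oracle that answers a query $\ell x$ by $\Lambda V_j(x)+\xi$. By Lemma 6, the squared Hellinger distance between the true and reference answers is at most

$$C_1h(\epsilon)\,\lceil\|\nabla f(x)-V_j(x)\|\rceil^2 .$$

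Let $\mathcal A_j$ follow $\mathcal A$, but halt without output before any query that would make $C_1h(\epsilon)\sum_i\omega_j(x_i)$ exceed $1/2000$. This is a valid algorithm because $\omega_j$ is deterministic.

Under the reference oracle, the run of $\mathcal A_j$ is independent of the remaining offsets given $\mathcal F_j$. By Lemma 4(b), it outputs a point of $\ell S$ with probability at most $1/100$. By Lemma 4(c), its expected sum of squared Hellinger distances is at most $1/2000$.

Condition on all offsets and on the algorithm's random seed, apply Lemma 7 with $\alpha=1/200$, and average. Under the true oracle, $\mathcal A_j$ outputs a point of $\ell S$ with probability at most

$$\frac1{100}+\frac1{10}+\frac1{10}<\frac14 .$$

The algorithms $\mathcal A$ and $\mathcal A_j$ agree unless the budget is exceeded. Thus $\mathcal A$ exceeds it with probability at least $1/4$, and

$$C_1h(\epsilon)\,\mathbb E\sum_{i=1}^{NT}\omega_j(x_i)\ge\frac1{8000}.$$

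The expectation refers to the same run of $\mathcal A$ for every $j$. Summing over $j$ and using Lemma 4(c) gives

$$C_0C_1\,h(\epsilon)\,NT\ge\frac{n}{8000}\ge\frac{c_0\tau}{8000}.$$

Since $\tau$ is a constant multiple of $\Delta L_0/\epsilon^2$, the theorem follows. ∎
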